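# On the Stationary Points of Gaussian Kernel Density Estimates with a Generic Bandwidth Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean shift (MS) algorithm searches for the modes of a kernel density estimate, and it behaves best when the Hessian has full rank at every stationary point. For the Gaussian kernel, we show that a generic bandwidth matrix achieves this at every scale. First, the Gaussian smoothing of any probability distribution on $\mathbb R^D$ has only nondegenerate stationary points for almost every covariance matrix. Second, take a data set of any size in a ball of radius $R$, and put $L=1+R^2/h^2$. All but a fraction $\eta$ of the bandwidth matrices with eigenvalues between $h^2$ and $2h^2$ give at most $C(L\log(L/\eta))^D$ stationary points, where $C$ depends only on $D$. The power of $L$ is optimal, and for $D\ge2$ no bound independent of the sample size holds for scalar bandwidths. For the same matrices we bound the number of MS iterations independently of the sample size. Third, for any $n$ data points, wherever they lie, all but a fraction $\eta$ of the matrices in this range give at most $C(n\log(n/\eta))^D$ modes. In each result the exceptional matrices depend on the data.

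*Keywords:* Mean Shift Algorithm, Gaussian KDE, Bandwidth Matrix, Morse Function, Number of Modes, Heat Equation.

## 1. Introduction

The mean shift (MS) algorithm [2, 3] moves a point uphill on a kernel density estimate (KDE) by repeatedly replacing it with a weighted average of the data. In clustering and image segmentation, the limits of this iteration represent the clusters. It therefore matters how many stationary points the estimate has and whether they are nondegenerate.

Aliyari Ghassabeh [1] approached these questions through the covariance matrix $\Sigma$ of the Gaussian kernel. He gave a condition on $\Sigma$ under which the Hessian has full rank at every stationary point, and deduced convergence of the algorithm. The condition makes the kernel as wide as the data set. As he observed, this conflicts with statistical consistency, which requires the bandwidth to shrink. He left open the problem of finding a general and usable condition, and the problem of counting the modes.

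In this paper we show that $\Sigma$ only needs to be generic. Theorem 1 states that, for every probability distribution, almost every $\Sigma$ makes all stationary points nondegenerate. The other two theorems are quantitative. They fix arbitrary data and hold for most $\Sigma$ with eigenvalues between $h^2$ and $2h^2$, for any $h>0$.

For data in a ball of radius $R\ge h$, Theorem 2 bounds the number of stationary points by $(R/h)^{2D}$, up to a logarithmic factor and a constant depending on $D$. The number of observations does not enter, and the exponent $2D$ cannot be lowered. The theorem also bounds the inverse Hessians and the number of MS iterations, with constants that are exponentially large but independent of the sample size. Theorem 3 removes the restriction on the radius and bounds the number of modes of a KDE of $n$ points by $n^D$, up to the same kind of factors.

Section 2 fixes the notation, and Section 3 reviews earlier work. Section 4 contains the results and examples showing their limits. Section 5 concludes, and the auxiliary lemmas are proved in the Appendix.

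## 2. Mean shift algorithm

For a positive definite matrix $\Sigma$ and a Borel probability measure $\mu$ on $\mathbb R^D$, let

$$
f(x)=f(x,\Sigma)=\int\phi_\Sigma(x-z)\,d\mu(z),\qquad 
\phi_\Sigma(w)=\frac{\exp(-w^T\Sigma^{-1}w/2)}{(2\pi)^{D/2}|\Sigma|^{1/2}}. \tag{1}
$$

The KDE of $x_1,\dots,x_n$ is the case $\mu=\frac1n\sum_i\delta_{x_i}$, with repetitions allowed. The symbols $\nabla$, $\nabla^2$ and $\partial_v$ denote the gradient, the Hessian and the directional derivative in $x$. A *mode* is a local maximum. A stationary point is *nondegenerate* if the Hessian there has full rank. For a symmetric matrix $H$, we write $\sigma(H)$ for the smallest absolute value of an eigenvalue.

The MS iteration is

$$
y_{j+1}=\frac{1}{f(y_j)}\int z\,\phi_\Sigma(y_j-z)\,d\mu(z)=y_j+\frac{\Sigma\nabla f(y_j)}{f(y_j)}. \tag{2}
$$

Hence a closed convex set that supports $\mu$ contains every stationary point and every iterate after the first. Put $w_j=y_{j+1}-y_j$. Jensen's inequality for the probability measure $\phi_\Sigma(y_j-z)\,d\mu(z)/f(y_j)$ gives $f(y_{j+1})\ge f(y_j)\exp(w_j^T\Sigma^{-1}w_j/2)$, and so

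$$
f(y_{j+1})-f(y_j)\ge\tfrac12f(y_j)\,w_j^T\Sigma^{-1}w_j. \tag{3}
$$

We give the space of symmetric matrices the Frobenius norm and Lebesgue measure. We write $d_S$ for the derivative with respect to $\Sigma$ in the direction $S$. Taking Fourier transforms in (1) shows that $f$ solves the *matrix heat equation*

$$
d_Sf=\tfrac12\operatorname{tr}(S\,\nabla^2f)\qquad\text{for every symmetric }S. \tag{4}
$$

Let $W_h=\{\Sigma: h^2I\prec\Sigma\prec2h^2I\}$, and let $\mathbb P$ be the uniform probability measure on $W_h$. An invertible linear map $A$, applied to both $x$ and $\mu$, replaces $\Sigma$ by $A\Sigma A^T$ and divides $f$ by $|\det A|$. We therefore take $h=1$ in all lemmas and proofs, and write $W=W_1$. For $\Sigma\in W$,

$$
(4\pi)^{-D/2}e^{-\|w\|^2/2}\le\phi_\Sigma(w)\le e^{-w^T\Sigma^{-1}w/2}, \tag{5}
$$

so $0<f\le1$. All balls are closed. The letters $C$ and $c$ denote positive constants that depend only on $D$ and may change from line to line.

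## 3. Limitations of the previous results

For $\Sigma=h^2I$, the condition in [1] is $h>\max_i\|x_i\|$. Pal [4] extended it to other positive definite kernels, again for large bandwidths. Convergence alone no longer needs such a condition: Yamasaki and Tanaka [5] derived it from the Łojasiewicz inequality. The speed still depends on the Hessian, and convergence to a degenerate point can be sublinear [5, 6].

Wang [7] recently used a transcendence theorem of Ax to prove that a finite Gaussian mixture with a common covariance has finitely many stationary points; see [8, 9] for general finite mixtures. These results give neither nondegeneracy nor a bound that is uniform in $n$. They also do not extend to arbitrary $\mu$, as Proposition 1(b) below shows.

In dimension one the counting problem is well understood. There are at most $n$ modes [10], and at most $C(1+R^2/h^2)$ if the data lie in $[-R,R]$ [11, 12]. In higher dimensions, the best general upper bounds we know are those of Améndola, Engström and Haase [13] and Nguyen [14]. They hold for every $\Sigma$, but have size $2^{n^2/2+o(n^2)}$ even in the plane. In terms of the radius, Kashyap and Krishnapur [15] constructed mixtures with $c(R/h)^{2D}$ modes and noted that they knew of no corresponding upper bound. For most bandwidth matrices, Theorem 2 supplies that bound up to a logarithmic factor, and Theorem 3 gives a polynomial bound in $n$.

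Nondegeneracy can be forced by changing the weights of the data, for example by exponential tilting [14]. If only $\Sigma$ varies, the usual transversality argument is not available. By (4), the derivative of $\nabla f$ with respect to $\Sigma$ consists of third derivatives of $f$. At a center of symmetry of $\mu$, these vanish for every $\Sigma$.

Our proof instead differentiates repeatedly along a family of degenerate points. Using the heat equation in this way goes back to the work of Andreotti and Mayer [16] and Mumford [17] on singularities of theta divisors. To make the argument quantitative we approximate by polynomials, following Yomdin's approach to Sard's theorem [18].

## 4. Theoretical results for a generic bandwidth matrix

We first show that if nearly degenerate points occur for many $\Sigma$, then $f$ is very flat along some line. Each theorem then follows from a bound on how flat $f$ can be.

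### 4.1. Nearly degenerate stationary points

For a function $p(x,\Sigma)$, a ball $B$ and $\varepsilon>0$, define

$$
E_p(B,\varepsilon)=\{\Sigma\in W:\ \|\nabla p(x,\Sigma)\|\le\varepsilon\text{ and }\sigma(\nabla^2p(x,\Sigma))\le\varepsilon\text{ for some }x\in B\}.
$$

For smooth $p$ this set is closed in $W$. A *heat polynomial* is a real polynomial in $(x,\Sigma)$ that solves (4). We need two auxiliary lemmas.

**Lemma 1.** *Let $B$ be a ball of radius $r\ge1$, let $M\ge2$ be an integer, and let $0<\delta\le1/2$. There is a heat polynomial $p$ of degree at most $C(r^2+M\log M+\log(1/\delta))$ such that $|\partial_v^m(f-p)|\le\delta$ on $B\times W$ for all unit vectors $v$ and all $0\le m\le M$.*

**Lemma 2.** *Let $\varphi$ be a $C^1$ function on an open subset of $W$. Suppose that $P(\Sigma,\varphi(\Sigma))\equiv0$ for a nonzero polynomial $P$. Then, for all $a,K>0$,*

$$
\mathbb P\{|\varphi|\le a,\ \|\nabla_\Sigma\varphi\|>Ka\}\le C\deg(P)/K.
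$$

The main idea is the following identity. Let $p$ solve (4), and let $x(\Sigma)$ and $v(\Sigma)$ be $C^1$ maps. Put

$$
\varphi_m=\partial_v^mp,\qquad g_m=\nabla\partial_v^mp,\qquad A_m=\nabla^2\partial_v^mp.
$$

Here the derivatives are taken with $v$ fixed and then evaluated at $x=x(\Sigma)$, $v=v(\Sigma)$. For $m\ge1$ we have $\varphi_m=v\cdot g_{m-1}$ and $g_{m+1}=A_mv$. The chain rule and (4) give

$$
d_S\varphi_m=m\,(d_Sv)\cdot g_{m-1}+(d_Sx)\cdot g_m+\tfrac12\operatorname{tr}(SA_m). \tag{6}
$$

Suppose that $g_{m-1}$ and $g_m$ vanish on an open set of matrices. Then so does $\varphi_m$. Since $S$ is arbitrary, (6) gives $A_m=0$, and hence $g_{m+1}=0$. A family of degenerate stationary points with null vectors $v(\Sigma)$ has $g_0=g_1=0$, so all derivatives of $p$ in the direction $v$ vanish. The next lemma is the approximate form of this argument.

**Lemma 3.** *Let $p$ be a heat polynomial of degree at most $d$, where $d\ge2$, and let $B$ be a ball of radius at most $d$. Suppose that $\beta=\mathbb P(E_p(B,\varepsilon))>0$. Then there are $\Sigma\in W$, $x\in B$ and a unit vector $v$ such that*

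$$
|\partial_v^mp(x,\Sigma)|\le\varepsilon\,(d^{C}/\beta)^m\qquad\text{for all }m\ge1.
$$

*Proof.* We may center $B$ at the origin. For $\Sigma\in E=E_p(B,\varepsilon)$, the set

$$
\{(x,v):\ x\in B,\ \|v\|=1,\ \|\nabla p(x,\Sigma)\|\le\varepsilon,\ \|\nabla^2p(x,\Sigma)v\|\le\varepsilon\}
$$

is compact and nonempty. Let $(x(\Sigma),v(\Sigma))$ be its lexicographically least point. This map is semialgebraic. By $C^1$ cell decomposition [19, Chapter 7], it is $C^1$ on an open set $E'\subset E$ with $\mathbb P(E')=\beta$.

Let $\varphi$ be a coordinate of $x$ or $v$, or one of $\varphi_1,\dots,\varphi_d$. Its graph is defined by a first-order formula with at most $C$ variables and at most $C$ polynomials, each of degree at most $Cd$. By effective quantifier elimination [20, Theorem 14.16], such a set is a Boolean combination of sign conditions on at most $d^C$ nonzero polynomials of degree at most $d^C$. A graph has empty interior, so one of these polynomials vanishes at each of its points. Their product is therefore a polynomial $P$ as in Lemma 2, of degree at most $d^C$.

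Put $\Lambda=6\sqrt D\,dK$, where $K\ge1$ is to be chosen. Apply Lemma 2 to the coordinates of $x$ with $a=d$, to the coordinates of $v$ with $a=1$, and to each $\varphi_m$ with $a=\varepsilon\Lambda^m$. The $2D+d$ exceptional sets have total probability at most $d^C/K$. Choose $K=2d^C/\beta$ with this constant $C$, and fix $\Sigma\in E'$ outside all of them. For every $S$ of norm one and every $1\le m\le d$, we then have

$$
\|d_Sx\|\le\sqrt D\,dK,\qquad\|d_Sv\|\le\sqrt D\,K,\qquad
|\varphi_m|\le\varepsilon\Lambda^m\ \Longrightarrow\ |d_S\varphi_m|\le K\varepsilon\Lambda^m. \tag{7}
$$

We claim that $\|g_m\|\le\varepsilon\Lambda^m$ at this $\Sigma$ for $0\le m\le d$. This holds for $m=0,1$ by construction. Suppose that it holds for $m-1$ and $m$. Then $|\varphi_m|\le\|g_{m-1}\|\le\varepsilon\Lambda^m$, so (6) and (7) give

$$
\tfrac12|\operatorname{tr}(SA_m)|\le(1+\sqrt D\,m+\sqrt D\,d)K\varepsilon\Lambda^m\le\tfrac12\varepsilon\Lambda^{m+1}.
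$$

Taking the supremum over $S$ yields $\|g_{m+1}\|\le\|A_m\|_F\le\varepsilon\Lambda^{m+1}$, which proves the claim. Thus $|\varphi_m|\le\varepsilon\Lambda^m$ for $1\le m\le d$, and the higher derivatives are zero. Finally, $\Lambda\le d^C/\beta$ after enlarging $C$. □

**Lemma 4.** *Let $B$ be a ball of radius $r\ge1$, let $M\ge2$ be an integer, and let $\gamma>0$. Suppose that*

$$
\max_{1\le m\le M}|\partial_v^mf(x,\Sigma)|\ge\gamma\qquad\text{for all }x\in B,\ \Sigma\in W,\ \|v\|=1. \tag{8}
$$

*(a) For $0<\varepsilon\le1/2$,*

$$
\mathbb P(E_f(B,\varepsilon))\le\big(r+M+\log(1/\varepsilon)\big)^C(\varepsilon/\gamma)^{1/M}.
$$

*(b) For every $C_0>0$ there is $C_1\ge1$, depending only on $C_0$ and $D$, with the following property. If $M=2k$, $r\le C_0k$, $\ell\ge\log(2k)$ and $\gamma\ge e^{-C_0k\ell}$, then $\mathbb P(E_f(B,e^{-C_1k\ell}))\le e^{-\ell}$.*

*Proof.* Take $p$ from Lemma 1 with $\delta=\varepsilon$. Let $d$ be the bound on its degree, increased if necessary to an integer at least $\max\{2,r\}$. The cases $m=1,2$ of Lemma 1 give $E_f(B,\varepsilon)\subset E_p(B,2\varepsilon)$. If the latter set has probability $\beta>0$, then Lemma 3 and (8) give

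$$
\gamma\le\varepsilon+2\varepsilon(d^C/\beta)^M\le3\varepsilon(d^C/\beta)^M.
$$

Solving for $\beta$ proves (a).

In (b), both $k$ and $\ell$ are at most $e^\ell$. The bound in (a) is therefore at most

$$
(C_0+2+C_1)^C\exp\big(2C\ell-(C_1-C_0)\ell/2\big).
$$

Since $\ell\ge\log2$, this is at most $e^{-\ell}$ when $C_1$ is large enough. □

### 4.2. Isolated stationary points for almost every bandwidth matrix

**Theorem 1.** *Let $\mu$ be any Borel probability measure on $\mathbb R^D$. For Lebesgue almost every positive definite $\Sigma$, all stationary points of $f(\cdot,\Sigma)$ are nondegenerate, and hence isolated.*

*Proof.* The function $t\mapsto f(x+tv,\Sigma)$ is analytic and positive, and it tends to zero as $t\to\infty$ by dominated convergence. Hence one of its derivatives of positive order is nonzero at $t=0$. Fix a ball $B$ of radius at least one. By compactness of $B\times\overline W\times\{\|v\|=1\}$, condition (8) holds for some $M$ and $\gamma$.

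If $f(\cdot,\Sigma)$ has a degenerate stationary point in $B$ and $\Sigma\in W$, then $\Sigma\in E_f(B,\varepsilon)$ for every $\varepsilon$. Letting $\varepsilon\to0$ in Lemma 4(a) shows that these matrices form a null set. To finish, cover $\mathbb R^D$ by countably many balls, and cover the positive definite cone by countably many sets $AWA^T$. □

### 4.3. Number of stationary points and convergence for bounded data

The next lemma makes (8) explicit, and the one after it counts the well-conditioned stationary points.

**Lemma 5.** *Let $k\ge1$ be an integer.*

*(a) If $\mu$ is supported in a ball $B$ of radius $r$ and $k\ge22r^2$, then (8) holds on $B$ with $M=2k$ and $\gamma=e^{-Ck}$.*

*(b) There is a constant $C_2\ge\sqrt{2D}$, depending only on $D$, with the following property. Let $f$ be the KDE of $x_1,\dots,x_n$. Suppose that at most $k$ data points lie within distance $C_2\sqrt{k+\log n}$ of $x_i$. Then (8) holds on the ball $B(x_i,\sqrt{2D})$ with $M=2k$ and $\gamma=e^{-Ck}/n$.*

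Let $b\ge1$ bound both the operator norm and the Lipschitz constant of $\nabla^2\phi_\Sigma$ for all $\Sigma\in W$. The same bounds then hold for $\nabla^2f$.

**Lemma 6.** *Let $\Sigma\in W$ and $0<\varepsilon\le1/2$.*

*(a) If $\sigma(\nabla^2f(y))\ge\varepsilon$ and $\|\nabla f(y)\|\le\varepsilon^2/(8b)$, then $f$ has a stationary point within distance $2\|\nabla f(y)\|/\varepsilon$ of $y$.*

*(b) A ball of radius $r\ge1$ contains at most $C(r^2+\log(1/\varepsilon))^D$ stationary points at which $\sigma(\nabla^2f)\ge\varepsilon$.*

**Theorem 2.** *Let $\mu$ be any probability measure supported in a ball of radius $R$. Let $h>0$ and $0<\eta\le1/2$, and put*

$$
L=1+R^2/h^2,\qquad\lambda=L\log(L/\eta).
$$

*There is a set $G\subset W_h$, depending on $\mu$, with $\mathbb P(G)\ge1-\eta$, such that the following hold for every $\Sigma\in G$.*

*(a) At every stationary point, $\sigma(\nabla^2f)\ge h^{-D-2}e^{-C\lambda}$.*

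*(b) There are at most $C\lambda^D$ stationary points.*

*(c) For every starting point in the ball and every $0<\tau\le1/2$, at most $e^{C\lambda}\log(1/\tau)$ steps of the MS algorithm are longer than $\tau h$. In particular, the path has finite length and converges to a stationary point.*

*Proof.* Enlarge the ball to a concentric ball $B$ of radius $\sqrt L$. Put $k=\lceil22L\rceil$ and $\ell=\log(k/\eta)$, so that $\ell\ge\log(2k)$ and $k\ell\le C\lambda$. Let $\varepsilon=e^{-C_1k\ell}$ and $G=W\setminus E_f(B,\varepsilon)$. Lemmas 5(a) and 4(b) give $\mathbb P(G)\ge1-\eta$.

Fix $\Sigma\in G$. Every $y\in B$ with $\|\nabla f(y)\|\le\varepsilon$ satisfies $\sigma(\nabla^2f(y))>\varepsilon$. All stationary points lie in $B$, so (a) follows. Lemma 6(b) then gives (b).

For (c), let $V\subset[0,1]$ be the set of values of $f$ at its stationary points. It is nonempty, since $f$ attains its maximum. We claim that

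$$
\operatorname{dist}(f(y),V)\le K\|\nabla f(y)\|^2\quad\text{for }y\in B,\qquad K=64b^2\varepsilon^{-4}. \tag{9}
$$

If $\|\nabla f(y)\|>\varepsilon^2/(8b)$, the right side exceeds one. Otherwise Lemma 6(a) gives a stationary point $x^*$ with

$$
|f(y)-f(x^*)|\le\tfrac b2\|y-x^*\|^2\le2b\varepsilon^{-2}\|\nabla f(y)\|^2.
$$

This proves (9).

Put $a_j=f(y_j)$. By (2) and (3), the increment $a_{j+1}-a_j$ is at least $\frac12\|\nabla f(y_j)\|^2$, and also at least $\frac14a_j\|w_j\|^2$. Define

$$
\alpha=\tau^2\min_Bf,\qquad\psi(t)=\alpha+\operatorname{dist}(t,V).
$$

If $\|w_j\|>\tau$, averaging the two lower bounds and using (9) gives $a_{j+1}-a_j\ge\psi(a_j)/(4K)$. Since $\psi$ is 1-Lipschitz, each such step satisfies

$$
\int_{a_j}^{a_{j+1}}\frac{dt}{\psi(t)}\ge\frac1{8K},\qquad\text{whereas}\qquad\int_0^1\frac{dt}{\psi(t)}\le2|V|\log(1+1/\alpha).
$$

The sequence $a_j$ is nondecreasing, so there are at most $16K|V|\log(1+1/\alpha)$ such steps. Now $|V|\le C\lambda^D$ by (b), and $\min_Bf\ge e^{-CL}$ by (5). This gives the stated count. Taking $\tau=2^{-i}$ and summing over $i$ shows that the path has finite length. Its limit is a fixed point of (2). □

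**Remark.** A very small perturbation of a scalar bandwidth is enough. For $\theta<1/2$, the matrices within distance $\theta h^2$ of $\frac32h^2I$ have probability $c\,\theta^{D(D+1)/2}$ in $W_h$. If $\Sigma$ is drawn uniformly from this smaller set, Theorem 2 therefore holds with $\log(L/(\eta\theta))$ in place of $\log(L/\eta)$. Since $h$ is arbitrary, it may also shrink with $n$ at any rate that consistency requires.

### 4.4. Number of modes for arbitrary data

**Theorem 3.** *Let $x_1,\dots,x_n$ be any points of $\mathbb R^D$, let $h>0$, and let $0<\eta\le1/2$. For all $\Sigma\in W_h$ outside a set of probability at most $\eta$, which depends on the points, their KDE has at most $C(n\log(n/\eta))^D$ modes.*

*Proof.* At a mode $x$ we have

$$
0\ge\operatorname{tr}(\Sigma\nabla^2f(x))=\frac1n\sum_{i=1}^n\big[(x-x_i)^T\Sigma^{-1}(x-x_i)-D\big]\phi_\Sigma(x-x_i).
$$

One of the brackets is nonpositive, so $x$ lies in one of the balls $B_i=B(x_i,\sqrt{2D})$.

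Put $\ell=\log(n/\eta)$ and $\rho_k=2C_2\sqrt{k\ell}$. Then $\rho_k\ge C_2\sqrt{k+\log n}$. Let $k_i$ be the least integer $k\ge1$ for which $B(x_i,\rho_k)$ contains at most $k$ data points, and put $U_i=B(x_i,\rho_{k_i})$. We have $k_i\le n$ and $B_i\subset U_i$. By minimality, $U_i$ contains exactly $k_i$ data points.

Let $\varepsilon_i=e^{-C_1k_i\ell}$. Lemmas 5(b) and 4(b) give $\mathbb P(E_f(B_i,\varepsilon_i))\le\eta/n$. Fix $\Sigma$ outside these $n$ sets. Every mode in $B_i$ then satisfies $\sigma(\nabla^2f)>\varepsilon_i$.

Go through the balls $U_i$ in order of decreasing radius, and keep each ball that is disjoint from those already kept. Let $J$ index the kept balls. Disjointness gives $\sum_{j\in J}k_j\le n$. Every $U_i$ meets some $U_j$ with $j\in J$ and $k_j\ge k_i$. For this $j$, we have $B_i\subset B(x_j,3\rho_{k_j})$ and $\varepsilon_i\ge\varepsilon_j$. By Lemma 6(b), the number of modes is at most

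$$
\sum_{j\in J}C\big(9\rho_{k_j}^2+\log(1/\varepsilon_j)\big)^D\le C\sum_{j\in J}(k_j\ell)^D\le C(n\ell)^D.\qquad\square
$$

### 4.5. Sharpness

Part (a) below makes the lower bound of [15] uniform in $\Sigma$, using the sinusoidal construction of Polyanskiy and Wu [12]. Part (b) is the familiar rotationally symmetric example. It shows that the exceptional sets in Theorems 1 and 2 cannot be dropped.

**Proposition 1.** *(a) For all $R,h>0$, there is a finite data set in a ball of radius $R$ whose KDE has at least $c(R/h)^{2D}$ modes for every $\Sigma\in W_h$.*

*(b) Let $D\ge2$ and $\Sigma=h^2I$ with $h<R/\sqrt2$. For $n\ge3$, the KDE of the vertices of a regular $n$-gon of circumradius $R$ has at least $n$ modes. For the uniform measure on a circle of radius $R$, the function $f$ has a circle of modes.*

*Proof.* (a) There is always one mode, so we may assume that $R$ is large. Put $\omega=R/6$. Let $\mu$ have density $Z^{-1}(1+D^{-1}\sum_l\cos\omega z_l)$ on $B(0,R)$, where $Z$ normalizes it and $l$ runs over the coordinates. For $\|x\|\le R/2$, the Gaussian tail bound gives

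$$
\Big|Zf(x)-1-\frac1D\sum_{l=1}^De^{-\omega^2\Sigma_{ll}/2}\cos\omega x_l\Big|\le2\int_{\|w\|\ge R/2}\phi_\Sigma(w)\,dw\le Ce^{-R^2/32}.
$$

Consider the cubes of side $2\pi/\omega$ that are centered on $(2\pi/\omega)\mathbb Z^D$ and contained in $B(0,R/2)$. There are at least $cR^{2D}$ of them. At the center of a cube every cosine equals $1$, and at each boundary point some cosine equals $-1$. So the value of $Zf$ at the center exceeds its maximum on the boundary by at least

$$
(2/D)e^{-R^2/36}-Ce^{-R^2/32}>0.
$$

Now approximate $\mu$ weakly by empirical measures on $B(0,R)$. The corresponding KDEs converge to $f$ uniformly on $B(0,R)\times\overline W$. For a close enough approximation the strict inequalities persist, and each cube has a mode in its interior.

(b) For a unit vector $v$ in the plane of the data, $\partial_v^2f=(R^2/2-h^2)h^{-4}f>0$ at the center. A global maximizer lies in that plane and is therefore not the center. Its images under the rotations of the plane that preserve $\mu$ are also global maximizers. □

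## 5. Conclusion

For the Gaussian kernel, a generic bandwidth matrix can replace the large bandwidth required in [1]. Almost every matrix makes the stationary points nondegenerate. For most matrices, the one-dimensional bounds $n$ and $C(1+R^2/h^2)$ on the number of modes extend to dimension $D$ as their $D$th powers, up to logarithmic factors.

Several questions remain. A logarithmic factor separates Theorem 2(b) from Proposition 1(a). We have not shown that the exponent in Theorem 3 is optimal, or that a polynomial bound in $n$ holds for every $\Sigma$. Finally, our use of (6) requires the off-diagonal entries of $\Sigma$ to vary. Scalar matrices do not suffice in Theorems 1 and 2, and we do not know whether diagonal matrices do.

## Appendix

**Proof of Lemma 1.** Center $B$ at the origin and write $\Sigma=\frac32I+T$, where $T$ has operator norm at most $1/2$. Let $\hat\mu(\xi)=\int e^{-iz\cdot\xi}d\mu(z)$. For $x\in\mathbb C^D$ and complex $t$ with $|t|<\sqrt3$, put

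$$
F(t)=(2\pi)^{-D}\int\hat\mu(\xi)\exp\Big(it\,x\cdot\xi-\tfrac34\|\xi\|^2-\tfrac12t^2\,\xi^TT\xi\Big)d\xi.
$$

Then $F(1)=f(x,\Sigma)$, and $F(t)$ is real when $t$ and $x$ are real. For each $t$, it solves (4) as a function of $(x,\Sigma)$. The coefficient $p_j$ of $t^j$ in its Taylor series is therefore a heat polynomial of degree at most $j$.

For $|t|=\sqrt2$, the modulus of the integrand is at most

$$
\exp\big(\sqrt2\|x\|\|\xi\|-\|\xi\|^2/4\big)\le\exp\big(4\|x\|^2-\|\xi\|^2/8\big).
$$

Cauchy's estimate gives $|p_j|\le Ce^{4\|x\|^2}2^{-j/2}$. Hence $p=\sum_{j\le d}p_j$ satisfies $|f-p|\le Ce^{4\|x\|^2}2^{-d/2}$ on $\mathbb C^D\times W$. Applying Cauchy's estimate on the disc $\{x+uv:|u|\le1\}$ gives

$$
|\partial_v^m(f-p)|\le C\,m!\,e^{4(r+1)^2}2^{-d/2}\qquad\text{on }B\times W.
$$

This is at most $\delta$ for all $m\le M$ when $d$ has the stated size. □

**Proof of Lemma 2.** Choose orthonormal coordinates on the symmetric matrices and fix a coordinate direction $S$. For almost every line $\Gamma$ parallel to $S$, the restriction of $P$ to $\Gamma\times\mathbb R$ is nonzero. For all but finitely many $t$, the equation $\varphi=t$ then has at most $\deg P$ solutions on $\Gamma$. The one-dimensional area formula gives

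$$
\int_{\Gamma\cap\{|\varphi|\le a\}}|d_S\varphi|=\int_{-a}^a\#\big(\Gamma\cap\{\varphi=t\}\big)\,dt\le2a\deg P.
$$

Integrate over the lines that meet the bounded set $W$, and sum over the coordinate directions. This gives $\int_{\{|\varphi|\le a\}}\|\nabla_\Sigma\varphi\|\,d\mathbb P\le Ca\deg P$. Markov's inequality completes the proof. □

**Proof of Lemma 5.** We test against the square of a polynomial, as in the classical proof that a quadrature rule with $k$ nodes cannot be exact in degree $2k$.

Fix $x$, $v$ and $\Sigma$. Put $s=(v^T\Sigma^{-1}v)^{-1/2}\le\sqrt2$ and $\zeta(z)=s\,v^T\Sigma^{-1}(z-x)$. By the Cauchy–Schwarz inequality,

$$
\zeta(z)^2\le(z-x)^T\Sigma^{-1}(z-x)\le\|z-x\|^2. \tag{10}
$$

Let $H_m$ be the Hermite polynomials, orthonormal for a standard normal variable $N$. Since $\phi_\Sigma(x+stv-z)=\phi_\Sigma(x-z)e^{t\zeta(z)-t^2/2}$, their generating function gives

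$$
\frac{s^m}{\sqrt{m!}}\,\partial_v^mf(x)=\int H_m(\zeta(z))\,\phi_\Sigma(x-z)\,d\mu(z).
$$

Let $Q$ be a real polynomial of degree at most $k$ with $\mathbb EQ(N)^2=1$. Gaussian hypercontractivity [21, Chapter 5] gives $\mathbb EQ(N)^4\le9^k$. Thus $Q^2=1+\sum_{m=1}^{2k}c_mH_m$ with $\sum c_m^2\le9^k$. Using Cauchy–Schwarz and $\sum_{m\ge1}2^m/m!<9$, we obtain

$$
\int\big(1-Q(\zeta(z))^2\big)\phi_\Sigma(x-z)\,d\mu(z)\le3^{k+1}\max_{1\le m\le2k}|\partial_v^mf(x)|. \tag{11}
$$

(a) Take $Q(t)=t^k/\sqrt{(2k-1)!!}$. We have $(2k-1)!!\ge k!\ge(k/e)^k$. For $x,z\in B$, (10) therefore gives $Q(\zeta(z))^2\le(4er^2/k)^k\le1/2$. By (5), the left side of (11) is at least $f(x)/2\ge ce^{-2r^2}$. This proves (a).

(b) Put $\rho=C_2\sqrt{k+\log n}$. Choose $Q$ to vanish at $\zeta(x_j)$ for every data point $x_j$ within distance $\rho$ of $x_i$. Mehler's formula gives $\sum_m2^{-m}H_m(t)^2=(2/\sqrt3)e^{t^2/3}$, and hence

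$$
Q(t)^2\le\sum_{m\le k}H_m(t)^2\le2^{k+1}e^{t^2/3}.
$$

Together with (5) and (10), this yields $Q(\zeta(z))^2\phi_\Sigma(x-z)\le2^{k+1}e^{-\|z-x\|^2/12}$. For $\|x-x_i\|\le\sqrt{2D}$, the left side of (11) is therefore at least

$$
\frac{(4\pi)^{-D/2}e^{-D}}{n}-2^{k+1}\exp\Big(-\frac{(\rho-\sqrt{2D})^2}{12}\Big).
$$

This is at least $c/n$ when $C_2$ is large enough, which proves (b). □

**Proof of Lemma 6.** Put $\rho=\varepsilon/(4b)$. Suppose that $H=\nabla^2f(y)$ satisfies $\sigma(H)\ge\varepsilon$. Let $g$ be a $C^1$ map whose Jacobian is within $\varepsilon/2$ of $H$ on $B(y,\rho)$, and suppose that $\|g(y)\|\le\varepsilon\rho/2$. Then $x\mapsto x-H^{-1}g(x)$ maps this ball into itself with Lipschitz constant $1/2$. Hence $g$ has exactly one zero in the ball. This zero lies within $2\|g(y)\|/\varepsilon$ of $y$, and the Jacobian there is nonsingular.

Taking $g=\nabla f$ proves (a). It also shows that the stationary points counted in (b) are more than $\rho$ apart.

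For (b), take $p$ from Lemma 1 on the concentric ball of radius $r+1$, with $M=2$ and $\delta=\varepsilon\rho/4$. Its degree $d$ is at most $C(r^2+\log(1/\varepsilon))$. At each counted point $y$, the argument above applies to $g=\nabla p$, because $b\rho+\delta\le\varepsilon/2$. It gives a nonsingular zero of $\nabla p$ within $\rho/2$ of $y$. These zeros are distinct, and by Bézout's theorem there are at most $d^D$ of them. □

## References

[1] Y. Aliyari Ghassabeh, "On the convergence of the mean shift algorithm with the Gaussian kernel"; published as "A sufficient condition for the convergence of the mean shift algorithm with Gaussian kernel," *J. Multivariate Anal.*, vol. 135, pp. 1–10, 2015.

[2] K. Fukunaga, L. D. Hostetler, "The estimation of the gradient of a density function, with applications in pattern recognition," *IEEE Trans. Inform. Theory*, vol. 21, pp. 32–40, 1975.

[3] D. Comaniciu, P. Meer, "Mean shift: a robust approach toward feature space analysis," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 24, pp. 603–619, 2002.

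[4] S. Pal, "Convergence and clustering analysis for mean shift with radially symmetric, positive definite kernels," arXiv:2506.19837, 2025.

[5] R. Yamasaki, T. Tanaka, "Convergence analysis of mean shift," arXiv:2305.08463, 2023.

[6] M. Á. Carreira-Perpiñán, "Gaussian mean-shift is an EM algorithm," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 29, pp. 767–776, 2007.

[7] H. Wang, "On finite Gaussian mixtures: finiteness of the number of modes and an application to NPMLE," arXiv:2608.16675, 2026.

[8] A. Okuno, "Unconditional finiteness of the number of critical points of Gaussian mixture densities," arXiv:2608.30334, 2026.

[9] C. Améndola, J. I. Rodriguez, "A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite," arXiv:2608.28558, 2026.

[10] B. W. Silverman, "Using kernel density estimates to investigate multimodality," *J. Roy. Statist. Soc. B*, vol. 43, pp. 97–99, 1981.

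[11] A. Dytso, S. Yagli, H. V. Poor, S. Shamai, "The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points," *IEEE Trans. Inform. Theory*, vol. 66, pp. 2006–2022, 2020.

[12] Y. Polyanskiy, Y. Wu, "Self-regularizing property of nonparametric maximum likelihood estimator in mixture models," arXiv:2008.08244, 2020.

[13] C. Améndola, A. Engström, C. Haase, "Maximum number of modes of Gaussian mixtures," *Information and Inference*, vol. 9, pp. 587–600, 2020.

[14] H. D. Nguyen, "Bounds on the number of modes of a Gaussian mixture density," arXiv:2605.15531, 2026.

[15] N. Kashyap, M. Krishnapur, "How many modes can a mixture of Gaussians with uniformly bounded means have?" arXiv:2005.01580, 2020.

[16] A. Andreotti, A. L. Mayer, "On period relations for abelian integrals on algebraic curves," *Ann. Scuola Norm. Sup. Pisa*, vol. 21, pp. 189–238, 1967.

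[17] D. Mumford, "On the Kodaira dimension of the Siegel modular variety," *Lecture Notes in Math.*, vol. 997, pp. 348–375, Springer, 1983.

[18] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Math. Ann.*, vol. 264, pp. 495–515, 1983.

[19] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[20] S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[21] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.
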